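\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tf}{\mathrm{TF}}
\newcommand{\td}{\mathrm{TD}}
\newcommand{\looped}{\mathrm{Looped}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\infnorm}[1]{\lVert #1\rVert_\infty}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A Short Proof that In-Context Temporal Difference Learning\\ Minimizes the Pretraining Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear Transformer can run temporal difference (TD) learning on its context while its own parameters stay frozen.
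Wang, Chandra, and Zhang proved that the parameters responsible for this behavior minimize a reinforcement pretraining loss in the limit of infinite depth.
Most of their proof is spent on bounding the gradient of the network layer by layer.
We give a self-contained proof of about a page.
The output of the network is a truncated geometric series, and one application of the product rule bounds its gradient independently of the depth.
For depth $L$ and discount factor $\gamma$, this also improves the bound on the loss from $O(L^2\gamma^L)$ to the sharp order $O(\gamma^L)$.
\end{abstract}

\section{Introduction}
In-context reinforcement learning (ICRL, \citet{laskin2023,moeini2025}) is the ability of a pretrained network to improve on a new task by reading data from that task, with no change to its weights.
Policy evaluation with a linear Transformer is a setting in which the mechanism can be written down.
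\citet{wang2025ictd} give parameters $\theta_L^\td$ under which each of the $L$ layers performs one step of batch temporal difference learning (TD, \citet{sutton1988}), and they observe these parameters after pretraining.
Two questions follow:
\begin{enumerate}
\item[(i)] Does the prediction made with $\theta_L^\td$ approach the true value as the network gets deeper?
\item[(ii)] Does $\theta_L^\td$ minimize a loss associated with the pretraining algorithm?
\end{enumerate}
\citet{wang2025emergence} answer both affirmatively.
Their main result, their Theorem~2, says that the norm of the expected pretraining update of a looped Transformer at $\theta_L^\td$ tends to zero as $L\to\infty$.

The update is a TD error times the gradient of the network.
The expected TD error is easily seen to be $O(\gamma^L)$, so the work lies in the gradient.
\citet{wang2025emergence} import the forward-pass theorem of \citet{wang2025ictd} and use it to bound the hidden embeddings.
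They then derive four recursions, for the derivatives of the context and of the query with respect to each of two parameter blocks.
An induction on each recursion leads to a gradient bound of order $L^2$.

We keep their factorization of the update, but we solve the forward recursion before differentiating.
The output has the form $\sum_{k<L}aB^kc$, where $a$, $B$, and $c$ are affine in the parameters and $\norm{B}=\gamma$ at $\theta_L^\td$.
Its derivatives are therefore dominated by the convergent series $\sum_k\gamma^k$ and $\sum_k k\gamma^{k-1}$.
This replaces the imported theorem, the embedding bounds, and all four recursions.
Our contributions are as follows.
\begin{enumerate}
\item (Short Proof) We prove the main theorem of \citet{wang2025emergence} from the definitions (Theorem~\ref{thm:main}). The whole argument is in Appendices~\ref{pf:series}--\ref{pf:main}. Their inference and Monte Carlo results follow along the way.
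\item (Sharp Rate) The loss is $O(\gamma^L)$, and this order cannot be improved.
\item (Unconstrained Parameters) The same two lemmas show that the loss still vanishes without weight sharing and without sparsity constraints.
\end{enumerate}

\section{Related Works}
The theory of ICRL treats both supervised pretraining \citep{lin2024} and reinforcement pretraining.
This paper concerns the latter.
The closest work is \citet{wang2025emergence}, whose proof of the main theorem is the only earlier one we know.
The limit statements in Theorems~\ref{thm:inference} and~\ref{thm:main} and Corollary~\ref{cor:mc} are theirs, and we keep their numbering.
The residual identities~\eqref{eq:residuals}, the one-layer recursion that we solve, and the plan of bounding the error and the gradient separately are also theirs.
Our proof departs from theirs in that (1) one formula describes both the output and its derivatives; (2) no derivative is propagated from layer to layer; (3) the resulting gradient bound does not grow with $L$.
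\citet{xie2026softmax} and \citet{xie2026cot} prove analogous optimality results for softmax attention and for chain-of-thought generation, respectively.
These concern other architectures and sampled prompts.

Unrolling a sparse linear Transformer into matrix products is a known device in in-context regression \citep{ahn2023}, and \citet{gatmiry2024} use the matrix powers that arise in the looped case.
For TD, \citet[Section~4.3]{zhao2026} write the output as a geometric series on a subfamily of our parameter space, namely $u=0$ and the last $n$ rows of $A$ equal to zero, in the notation below.
They use it to study which squared-error objectives identify the TD update.
Lemma~\ref{lem:series} is the same kind of formula for every $(u,A)$ and every input.

It is classical in automatic differentiation that a contractive iteration has well-behaved derivatives \citep{gilbert1992,christianson1994}; see \citet{labovich2026} for looped Transformers.
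Lemma~\ref{lem:gradient} is an elementary instance of this principle.
We claim neither technique as new.
Our observation is that together they reduce the theorem to a few lines.
No result cited in this section is used in our proofs.

\section{Preliminaries}
We write $e_s$ for the $s$-th standard basis vector of $\R^n$ and $\one$ for the all-ones vector.
For a matrix of any shape, $\norm{\cdot}$ denotes the largest absolute column sum.
This norm is submultiplicative.
It equals $\norm{\cdot}_1$ on a column vector and the largest absolute entry on a row vector.
The model below is that of \citet{wang2025emergence}.

\subsection{Policy Evaluation}
Fix the state space $\{1,\dots,n\}$ and a discount factor $\gamma\in[0,1)$.
A task consists of a reward vector $r\in\R^n$ and a row-stochastic transition matrix $T\in\R^{n\times n}$ with stationary distribution $\mu$.
Its value function is
\[
v\doteq\sum_{k\ge0}(\gamma T)^kr,\qquad\text{so that}\qquad \infnorm{v}\le\frac{\infnorm{r}}{1-\gamma}.
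\]
The discounted return $G(s)$ of a trajectory started at $s$ has mean $v(s)$.

\subsection{Linear Attention and Transformer}
A linear Transformer with parameters $\theta=\{P_l,Q_l\}_{l=0}^{L-1}$, where $P_l,Q_l\in\R^{(2n+1)\times(2n+1)}$, processes an input $Z_0\in\R^{(2n+1)\times(n+1)}$ by
\begin{equation}\label{eq:layer}
Z_{l+1}\doteq Z_l+P_lZ_lM\,(Z_l^\top Q_lZ_l),\qquad M\doteq\mat{I_n&0\\0&0}.
\end{equation}
Its output $\tf_L(Z_0;\theta)$ is minus the bottom-right entry of $Z_L$.
In the looped parameter space $\Theta^\looped$, every layer uses the same pair
\[
P=\mat{0&0\\u&1},\qquad Q=\mat{A&0\\0&0},\qquad u\in\R^{1\times2n},\quad A\in\R^{2n\times2n}.
\]
We then write $\theta=(u,A)$, and $\nabla_\theta$ is the column of partial derivatives with respect to the entries of $u$ and $A$.
We work in $\Theta^\looped$ everywhere except in Proposition~\ref{prop:free}.

\subsection{In-Context Temporal Difference Learning}
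The prompt lists the one-hot feature, the discounted expected next feature, and the reward of every state.
Its last column holds the query state $s$:
\begin{equation}\label{eq:prompt}
Z_0(s)\doteq\mat{X&x\\r^\top&0},\qquad X\doteq\mat{I_n\\\gamma T^\top},\qquad x\doteq\mat{e_s\\0}.
\end{equation}
The in-context TD parameters $\theta_L^\td\in\Theta^\looped$ of \citet{wang2025ictd} are
\[
u=0,\qquad A=A^\td\doteq\mat{-I_n&I_n\\0&0}.
\]

\section{Inference Time Convergence}
We begin by computing the forward pass for all looped parameters.

\begin{lemma}\label{lem:series}
Let $\theta=(u,A)$, and let $Z_0=\left[\begin{smallmatrix}X&x\\Y&y\end{smallmatrix}\right]$ be an arbitrary input, with $X\in\R^{2n\times n}$ and $y\in\R$. Put
\[
a\doteq Y+uX,\qquad B\doteq I_n+X^\top AX,\qquad c\doteq-X^\top Ax.
\]
Then $\tf_L(Z_0;\theta)=-y+\sum_{k<L}aB^kc$ for every $L\ge0$.
\end{lemma}
Appendix~\ref{pf:series} gives the proof.
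For the prompt~\eqref{eq:prompt} we have $X^\top A^\td=\mat{-I_n&I_n}$.
Hence, at $\theta_L^\td$,
\begin{equation}\label{eq:attd}
a=r^\top,\qquad B=\gamma T^\top,\qquad c=e_s,
\end{equation}
and the series is a truncation of the one that defines $v$.

\begin{theorem}\label{thm:inference}
Let $v_L\doteq\sum_{k<L}(\gamma T)^kr$. Then $\tf_L(Z_0(s);\theta_L^\td)=v_L(s)$, and
\begin{equation}\label{eq:residuals}
r+\gamma Tv_L-v_L=(\gamma T)^Lr,\qquad v-v_L=(\gamma T)^Lv.
\end{equation}
In particular, the output converges to $v(s)$ as $L\to\infty$.
\end{theorem}
This answers Question (i); see Appendix~\ref{pf:inference}.

\section{Global Minimizer of Pretraining Loss}
Pretraining draws a task $(T,r)$ from a fixed distribution, then a state $s\sim\mu$ and a successor $s'\sim T(s,\cdot)$.
The loss of multi-task TD is the norm of the expected update,
\[
J(\theta)\doteq\Big\lVert\E\Big[\big(r(s)+\gamma\tf_L(Z_0(s');\theta)-\tf_L(Z_0(s);\theta)\big)\nabla_\theta\tf_L(Z_0(s);\theta)\Big]\Big\rVert_1 .
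\]
The integrand is quadratic in $r$.
To ensure that the expectation exists, we assume for now that
\begin{equation}\label{eq:moment}
C_r\doteq\E\big[\infnorm{r}(1+\infnorm{r})\big]<\infty.
\end{equation}
This covers the bounded rewards of \citet{wang2025emergence}, whose proof treats a bound on $\infnorm{v}$ as a constant across tasks.
Proposition~\ref{prop:moment} removes the assumption altogether.
Let $\kappa\doteq8n^3/(1-\gamma)^2$.

\begin{theorem}\label{thm:main}
For every $L\ge1$, we have $J(\theta_L^\td)\le\kappa C_r\gamma^L$. In particular, $\lim_{L\to\infty}J(\theta_L^\td)=0$.
\end{theorem}
Since $J\ge0$, the TD parameters attain the least possible loss in the limit, which answers Question (ii).
The TD error is already controlled by~\eqref{eq:residuals}, so one more lemma suffices.

\begin{lemma}\label{lem:gradient}
For every task, state $s$, and depth $L$, the gradient $g_L(s)\doteq\nabla_\theta\tf_L(Z_0(s);\theta_L^\td)$ satisfies $\norm{g_L(s)}_1\le\kappa(1+\infnorm{r})$.
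\end{lemma}
We prove the lemma in Appendix~\ref{pf:gradient} and the theorem in Appendix~\ref{pf:main}.

Multi-task Monte Carlo uses the return as its target, and its loss is
\[
J'(\theta)\doteq\Big\lVert\E\Big[\big(G(s)-\tf_L(Z_0(s);\theta)\big)\nabla_\theta\tf_L(Z_0(s);\theta)\Big]\Big\rVert_1 .
\]
The second identity in~\eqref{eq:residuals} handles this case (Appendix~\ref{pf:mc}).

\begin{corollary}\label{cor:mc}
For every $L\ge1$, we have $J'(\theta_L^\td)\le\kappa C_r\gamma^L/(1-\gamma)$. In particular, $\lim_{L\to\infty}J'(\theta_L^\td)=0$.
\end{corollary}

We close with two supplements, on which the results above do not depend.
The first shows that the rate is sharp, and that the limit statement is true whenever it is meaningful.

\begin{proposition}\label{prop:moment}
(a) If $r=\one$ almost surely, then $J(\theta_L^\td)\ge\gamma^L$ for every $L\ge1$.
(b) Without assuming~\eqref{eq:moment}, suppose that the expectation defining $J(\theta_L^\td)$ exists for all large $L$. Then $J(\theta_L^\td)=O(\gamma^L)$. Statement (b) also holds for $J'$.
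\end{proposition}
See Appendix~\ref{pf:moment}.
The second supplement enlarges the parameter space, which changes the gradient and hence the loss.

\begin{proposition}\label{prop:free}
Suppose that $\infnorm{r}\le R$ almost surely, and take the gradient with respect to every entry of every $P_l$ and $Q_l$.
Then $J(\theta_L^\td)$ and $J'(\theta_L^\td)$ are $O(L\gamma^L)$.
This remains true if some entries are frozen or shared across layers.
\end{proposition}
The proof, in Appendix~\ref{pf:free}, differentiates the series of Lemma~\ref{lem:series} with respect to its input.

\section{Limitations and Future Works}
We inherit the linear attention and the exact tabular prompt of \citet{wang2025emergence}.
The prompt is what gives $\norm{B}=\gamma$.
With sampled transitions or general features, the decay of $B^k$ would need its own argument.
Moreover, Theorem~\ref{thm:main} evaluates the loss at one point.
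It does not say that this point is the only minimizer or that pretraining reaches it.
Since Lemma~\ref{lem:series} holds on all of $\Theta^\looped$, it may be of use for those questions.

\section{Conclusion}
A sparse looped linear Transformer computes a truncated geometric series, whose ratio at the TD parameters is $\gamma T^\top$.
The expected TD error is the first omitted term of this series, and the termwise derivative of the series converges.
These two facts show that the pretraining loss at the TD parameters is $O(\gamma^L)$.

\newpage
\appendix
\section{Proof of Theoretical Results}

\subsection{Lemma~\ref{lem:series}}\label{pf:series}
\begin{proof}
Only the last row of $P$ is nonzero, so a layer changes only the last row $\mat{Y_l&y_l}$ of $Z_l$.
By~\eqref{eq:layer}, it adds to this row
\[
(Y_l+uX)\,X^\top A\mat{X&x}=(Y_l+uX)\mat{B-I_n&-c}.
\]
Thus each layer multiplies $Y_l+uX$ on the right by $B$.
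It follows that $Y_l+uX=aB^l$ and $y_{l+1}=y_l-aB^lc$.
Summing over $l<L$ gives the formula for $-y_L$.\footnote{At $\theta_L^\td$ this gives $Y_l^\top=(\gamma T)^lr$. The proof of Lemma~2 in \citet{wang2025emergence} has $r-v_l$ here, which omits the term $\gamma Tv_l$. The bound stated in that lemma is still true.}
\end{proof}

\subsection{Theorem~\ref{thm:inference}}\label{pf:inference}
\begin{proof}
By Lemma~\ref{lem:series} and~\eqref{eq:attd}, the output is $\sum_{k<L}r^\top(\gamma T^\top)^ke_s=v_L(s)$.
The first identity holds because $r+\gamma Tv_L=v_{L+1}$, and the second because $v-v_L=\sum_{k\ge L}(\gamma T)^kr$.
As $T$ is stochastic, $\infnorm{v-v_L}\le\gamma^L\infnorm{v}\to0$.
\end{proof}

\subsection{Lemma~\ref{lem:gradient}}\label{pf:gradient}
\begin{proof}
Let a dot denote the derivative with respect to one scalar variable.
At any point where $\norm{B}\le\gamma$, the derivative of $B^k$ is a sum of $k$ products, each of norm at most $\gamma^{k-1}\norm{\dot B}$.
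Since $\sum_{k\ge0}\gamma^k=(1-\gamma)^{-1}$ and $\sum_{k\ge1}k\gamma^{k-1}=(1-\gamma)^{-2}$, the product rule shows that $f\doteq\sum_{k<L}aB^kc$ satisfies
\begin{equation}\label{eq:product}
|\dot f|\le\frac{\norm{\dot a}\norm{c}+\norm{a}\norm{\dot c}}{1-\gamma}+\frac{\norm{a}\norm{\dot B}\norm{c}}{(1-\gamma)^2}.
\end{equation}
On the prompt~\eqref{eq:prompt}, $f$ is the output by Lemma~\ref{lem:series}.
At $\theta_L^\td$, equation~\eqref{eq:attd} gives $\norm{a}=\infnorm{r}$, $\norm{B}=\gamma$, and $\norm{c}=1$.
Write $X_i$ for the $i$-th row of $X$, and note that all entries of $X$ and $x$ lie in $[0,1]$.
\begin{itemize}
\item For each of the $2n$ variables $u_i$, we have $\dot a=X_i$, $\dot B=0$, and $\dot c=0$. So $|\dot f|\le1/(1-\gamma)$.
\item For each of the $4n^2$ variables $A_{ij}$, we have $\dot a=0$, while $\dot B=X_i^\top X_j$ and $\dot c=-X_i^\top x_j$ have norm at most $n$. So $|\dot f|\le2n\infnorm{r}/(1-\gamma)^2$.
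\end{itemize}
These bounds add up to at most $\kappa(1+\infnorm{r})$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
By Theorem~\ref{thm:inference}, the TD error is $r(s)+\gamma v_L(s')-v_L(s)$.
Its absolute value is at most $2\infnorm{r}/(1-\gamma)$, so the update is integrable by Lemma~\ref{lem:gradient} and~\eqref{eq:moment}.
Given the task and $s$, the gradient is fixed, and by~\eqref{eq:residuals} the TD error has mean $\gamma^L(T^Lr)(s)$.
Therefore
\[
J(\theta_L^\td)=\gamma^L\big\lVert\E\big[(T^Lr)(s)\,g_L(s)\big]\big\rVert_1
\le\gamma^L\,\E\big[\infnorm{r}\,\kappa(1+\infnorm{r})\big]=\kappa C_r\gamma^L.\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:mc}}\label{pf:mc}
\begin{proof}
The error $G(s)-v_L(s)$ also has absolute value at most $2\infnorm{r}/(1-\gamma)$.
By~\eqref{eq:residuals}, its conditional mean is $\gamma^L(T^Lv)(s)$.
Repeat the last display with $|(T^Lv)(s)|\le\infnorm{r}/(1-\gamma)$.
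\end{proof}

\subsection{Proposition~\ref{prop:moment}}\label{pf:moment}
\begin{proof}
For $i\le n$ we have $X_i=e_i^\top$, so the $u_i$-coordinate of $g_L(s)$ is $\sum_{k<L}\gamma^kT^k(s,i)$.
For $L\ge1$, this is nonnegative, and it is at least $1$ when $i=s$.

(a) If $r=\one$, the expected update is $\gamma^L\E[g_L(s)]$.
Its coordinates $u_1,\dots,u_n$ sum to at least $\gamma^L$.

(b) Let $\rho_L\doteq(\gamma T)^Lr$ in the case of $J$, and $\rho_L\doteq(\gamma T)^Lv$ in the case of $J'$.
Whenever the update is integrable, so is its conditional mean $\rho_L(s)g_L(s)$, and the loss equals $\norm{\E[\rho_L(s)g_L(s)]}_1$.
This is zero if $\gamma=0$, so let $\gamma>0$.
Fix a depth $m\ge1$ from which on the update is integrable.

We first bound $g_m$ from below.
The row vector $\xi\doteq\mat{-\gamma\one^\top&\one^\top}$ satisfies $\xi X=0$ and $\xi x=-\gamma$.
Adding $t\xi$ to row $i\le n$ of $A$ thus leaves $a$ and $B$ unchanged and adds $t\gamma e_i$ to $c$.
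The output changes by $t\gamma v_m(i)$.
As the entries of $\xi$ lie in $[-1,1]$, the $A$-coordinates of $g_m(s)$ have $\ell_1$ norm at least $\gamma\infnorm{v_m}$.
Also, $(I_n-\gamma T)v_m=r-(\gamma T)^mr$ implies $2\infnorm{v_m}\ge(1-\gamma)\infnorm{r}$.
Including the $u_s$-coordinate, we get
\[
\norm{g_m(s)}_1\ge\epsilon(1+\infnorm{r}),\qquad\epsilon\doteq\gamma(1-\gamma)/2.
\]
For $L\ge m$, stationarity gives $\mu^\top|\rho_L|\le\gamma^{L-m}\mu^\top T^{L-m}|\rho_m|=\gamma^{L-m}\mu^\top|\rho_m|$, with absolute values taken entrywise.
By Lemma~\ref{lem:gradient} and $s\sim\mu$, the loss at depth $L$ is then at most
\[
\kappa\,\E\big[|\rho_L(s)|(1+\infnorm{r})\big]
\le\kappa\gamma^{L-m}\,\E\big[|\rho_m(s)|(1+\infnorm{r})\big]
\le\frac{\kappa\gamma^{L-m}}{\epsilon}\,\E\norm{\rho_m(s)g_m(s)}_1 .
\]
The last expectation is finite by the choice of $m$.
\end{proof}

\subsection{Proposition~\ref{prop:free}}\label{pf:free}
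\begin{proof}
Call a quantity bounded if it has a bound depending only on $n$, $\gamma$, and $R$.
By Appendix~\ref{pf:series}, at $\theta_L^\td$ the matrix $Z_l$ has top block $\mat{X&x}$ and last row $\mat{r^\top(\gamma T^\top)^l&-v_l(s)}$, so it is bounded.
Vary one entry of $P_l$ or $Q_l$ in a single layer $l$.
By~\eqref{eq:layer}, the derivative $\dot Z_{l+1}$ is bounded.

The later layers form a looped Transformer with parameters $(0,A^\td)$ and input $Z_{l+1}$.
Lemma~\ref{lem:series} writes the output as $-y+\sum_{k<L-l-1}aB^kc$, where $y$, $a$, $B$, and $c$ are fixed polynomials in the entries of $Z_{l+1}$.
At $\theta_L^\td$, these four quantities and their derivatives are bounded, and $B=\gamma T^\top$.
By~\eqref{eq:product}, the derivative of the output is bounded.

There are $2(2n+1)^2L$ entries in all, so the gradient has $\ell_1$ norm $O(L)$, uniformly over tasks and states.
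Freezing entries deletes coordinates of the gradient, and sharing entries adds coordinates together.
Neither operation increases the $\ell_1$ norm.
Using this bound in place of Lemma~\ref{lem:gradient} in Appendices~\ref{pf:main} and~\ref{pf:mc} gives $O(L\gamma^L)$ for both losses.
\end{proof}

\end{document}
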